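# Few Gradient Operators: Single-Source Transfer for Quadratic Nets and Best Separable State for PPT Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A source task can often be solved by many features, of which only some transfer. Liu, HaoChen, Wei and Ma (2020) showed, on one distribution with $k$ equally good features, that $O(\log k)$ target examples select the right one. We ask how many candidates a general source leaves open, counting those that lose to a shortcut.

Our main result is a covering theorem. Suppose a Hermitian matrix $W$ on $\mathbb C^d\otimes\mathbb C^d$ and its partial transpose both have norm at most one. Then, for fixed $\varepsilon$, its contractions with all density matrices have an $\varepsilon$-net in operator norm of size $\exp(O(\log^4 d))$. A randomized algorithm finds the net in quasi-polynomial time.

We apply this to quadratic networks of fixed width and norm, on sources that satisfy a conditional fourth-moment bound. For targets with bounded labels and second moments, $O(s+\log^4 d)$ examples suffice to match, to fixed accuracy, every stationary point of the source loss that has at most $s$ flat directions. The source loss of that point is unrestricted. The same method approximates Best Separable State to constant additive error in time $\exp(O(\log^3 d))$ for every two-outcome PPT measurement.

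## 1 Introduction

Transfer learning relies on a large source dataset to narrow down the representations that a small target dataset must choose from. Much of its theory uses many diverse source tasks to leave a single representation (Tripuraneni et al., 2020; Du et al., 2021). A single source task can leave many.

Liu et al. (2020) exposed this difficulty. In their experiments, pre-training and joint training prefer a convenient source-specific feature to the transferable one. Their algorithm, MeRLin, chooses the representation by a target validation loss. Their theory treats one distribution, on which $k$ quadratic neurons all fit the source perfectly. It leaves open what happens on other distributions, and when the transferable feature fits the source worse than a shortcut does.

We have two aims: (1) to bound the number of representations that a general source supports, at every loss level, and (2) to compute a list of them before the target is seen.

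Both reduce to one question. The source gradient of a quadratic net can be written as $A(w)w$, where $w$ is the first layer and $A(w)$ is a symmetric matrix. We call $A(w)$ the *gradient operator*. A stationary point lies in the kernel of its own gradient operator. So we ask how many different gradient operators there are.

- **A norm bound is not enough.** The matrix $A(w)$ is a contraction of a four-index tensor with $ww^\top$. A tensor that is bounded as a $d^2\times d^2$ matrix can have $e^{\Omega(d)}$ well-separated contractions.
- **A second norm bound is enough.** If the partial transpose is also bounded, quasi-polynomially many contractions approximate all the others. The symmetry of fourth moments supplies this second bound.

The same contractions govern optimization over unentangled quantum states. There, quasi-polynomial algorithms were known for measurements performed by local operations and classical communication (LOCC). Our condition covers the larger class of measurements with positive partial transpose (PPT).

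Our contributions are the following. (1) We prove the covering theorem (Theorem 1). (2) For quadratic nets and sources with a conditional fourth-moment bound, we obtain a short list of representations and a transfer guarantee (Theorems 2 and 3). (3) We give a quasi-polynomial additive approximation of Best Separable State for PPT measurements, and a polynomial lower bound for quantum fingerprinting with a PPT referee (Section 6).

## 2 Setup and Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the operator, Frobenius and Schatten-$p$ norms, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes universal constants, and $d\ge2$. Running times count real arithmetic operations, Gaussian samples and Hermitian eigendecompositions.

**Models.** As in Liu et al. (2020), the predictor is
$$f_{\theta,\phi}(x)=\sum_{i=1}^m\theta_i\langle\phi_i,x\rangle^2,$$
with representation $\phi\in\mathbb R^{d\times m}$ and head $\theta\in[-1,1]^m$. The source and target losses are
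$$L^\lambda_s(\theta,\phi)=\mathbb E_{\mathcal D_s}(f_{\theta,\phi}(x)-y)^2+\lambda\|\phi\|_F^2,\qquad L_t(f)=\mathbb E_{\mathcal D_t}(f(x)-y)^2 .$$
A penalty on the head would not affect the definitions below.

**Regular sources.** Let $K\ge1$. A source is *$K$-regular* if $\mathbb Ey^2\le K^2$ and there is a latent variable $z$ such that $\Sigma_z=\mathbb E[xx^\top\mid z]$ satisfies $\|\Sigma_z\|\le K$ almost surely, and
$$\mathbb E\operatorname{Var}(x^\top Bx\mid z)\le K^2\|B\|_F^2\qquad\text{for all symmetric }B. \tag{1}$$
The variable $z$ is not observed. It may take infinitely many values, and it may determine the label.

For example, (1) holds with constant $K$ when $x=\mu_z+O_z\xi$, where $|\mu_z|\le 1$, $\|O_z\|\le1$, and, given $z$, the vector $\xi$ has independent centered coordinates with bounded fourth moments. No higher moment needs to exist. We assume no model for the labels.

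**Stationary representations.** Fix $R\ge1$ and $\gamma\in(0,1]$. A representation with $\|\phi\|_F\le R$ is *$(\gamma,s)$-stationary* if, for some $\theta\in[-1,1]^m$ and $\lambda\in[0,1]$,

- $\nabla_\phi L_s^\lambda(\theta,\phi)=0$, and
- $\nabla^2_\phi L_s^\lambda(\theta,\phi)$ has at most $s$ eigenvalues in $(-\gamma,\gamma)$.

We call the corresponding eigenvectors *flat directions*. The definition allows suboptimal local minima and saddle points.

**Contractions.** A density matrix is a positive semidefinite matrix of trace one. For Hermitian $W$ on $\mathbb C^d\otimes\mathbb C^d$, put
$$\mathcal W(\rho)=\operatorname{tr}_2\big(W(I\otimes\rho)\big),\qquad \mathcal W^*(\sigma)=\operatorname{tr}_1\big(W(\sigma\otimes I)\big).$$
Then $\operatorname{tr}(\sigma\mathcal W(\rho))=\operatorname{tr}(\rho\,\mathcal W^*(\sigma))=\operatorname{tr}(W(\sigma\otimes\rho))$. The partial transpose is defined by $(W^\Gamma)_{ab,ce}=W_{ae,cb}$, and we set
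$$\|W\|_\Gamma=\max\{\|W\|,\|W^\Gamma\|\}.$$

## 3 Limitations of a Single Source: Analysis on Synthetic Distributions

**A source with shortcuts.** Let $y=1$ with probability $2/3$, and $y=0$ otherwise. Given $y$, the coordinates are independent.

- If $y=0$, the first $k$ coordinates vanish.
- If $y=1$, then $x_2,\dots,x_k$ are random signs, and $x_1$ equals $\sqrt2$, $-\sqrt2$ or $0$ with probabilities $\frac14,\frac14,\frac12$.
- The other coordinates are uniform on $\{0,\pm1\}$.

This is the source of Liu et al. with noise added to the transferable coordinate $x_1$. It is $2$-regular, with $z=y$.

For $m=1$, $\theta=1$ and $\lambda=0$, the Hessian is $4\,\mathbb E[(3\langle\phi,x\rangle^2-y)xx^\top]$. The shortcuts $e_2,\dots,e_k$ have loss zero. The transferable feature $e_1/\sqrt2$ has loss $1/3$, zero gradient, and Hessian at least $\frac89I$. A list of the source's global minimizers would miss it. A list of its stationary representations contains it.

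**What the target must supply.** Some dependence on $\log d$ and $s$ is necessary, and bounded covariance alone does not help.

**Proposition 1.** *In each case below there are a source and a family of targets with $\|\mathbb Exx^\top\|\le1$ and $y\in\{0,1\}$. Every target is fitted exactly by a $(1,s)$-stationary representation with $m=1$ and $R=2$. Every learner, even one that knows the source, has expected loss at least $1/8$ on some target if it sees $n_t\le q/2$ target examples.*

1. *The source is $2$-regular, $s=0$, and $q=\lfloor\log_2d\rfloor$.*
2. *The source is $2$-regular, $2\le s<d$, and $q=\lfloor s/2\rfloor$.*
3. *The source has $\mathbb Exx^\top=I$ and $y=1$, with $s=0$, $d$ even, and $q=d/2$.*

The proof is in Appendix B.

## 4 Learning from a List of Gradient Operators

We use the source to make a list and the target to choose from it. Below, $P$ is a fixed polynomial in $K,m,R,1/\gamma,1/\delta$, and $\bar f$ is $f$ clipped to $[-1,1]$. Appendix A.2 specifies the grids and accuracies.

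> **Algorithm 1.**
>
> *Source stage.* For each $(\theta,\lambda)$ in a grid:
> 1. By convex optimization, write the source loss approximately as $\langle w\otimes w,\widehat W\,w\otimes w\rangle+w^\top\widehat Dw+\text{const}$, where $w=\operatorname{vec}\phi$ and $\|\widehat W\|_\Gamma\le6mK^2$.
> 2. Use Theorem 1 to compute a net of gradient operators.
> 3. For each operator in the net, take the span of its eigenvectors with eigenvalues in $[-\gamma/4,\gamma/4]$. Store it if its dimension is at most $s+P$.
>
> *Target stage.*
>
> 4. Take a $\delta$-net of the radius-$R$ ball in each stored subspace.
> 5. Split the target sample in half. For each $\phi$ in these nets, choose the head from a $\delta$-grid that minimizes the loss of $\bar f_{\theta,\phi}$ on the first half.
> 6. Return the resulting predictor with the least loss on the second half.

**Comparison to MeRLin.** Steps 5 and 6 are MeRLin's inner and outer problems. The change is that the outer problem ranges over a short list fixed by the source. The representation therefore cannot memorize the validation examples, and a transferable feature does not have to compete with shortcuts on source loss.

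## 5 Theoretical Analysis with Two-layer Quadratic Neural Nets

We begin with the covering theorem, which makes no reference to data.

**Theorem 1.** *Let $W$ be Hermitian on $\mathbb C^d\otimes\mathbb C^d$ with $\|W\|_\Gamma\le1$. Let $\varepsilon\in(0,1)$ and $\xi\in(0,\frac12)$, and put*
$$N=\exp\!\big(C\varepsilon^{-8}\log^4(2d/\varepsilon)\big)\log(1/\xi).$$
*A randomized algorithm running in time $N$ outputs at most $N$ density matrices. With probability at least $1-\xi$, for every density matrix $\rho$ some output $\rho'$ satisfies*
$$\|\mathcal W(\rho)-\mathcal W(\rho')\|\le\varepsilon .$$

The proof has three steps.

1. A product of $t$ factors, each acting on a fresh copy of $\rho$, gives an unbiased estimator of the matrix $(I+\mathcal W(\rho)/\sqrt t)^t$. Its total second moment is within a constant of the squared Frobenius norm of that matrix. This step uses both norm bounds.
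2. Any matrix with such an estimator can be guessed, without access to $\rho$, with probability $e^{-\operatorname{polylog}d}$. The guess reveals a near-top direction of $\mathcal W(\rho)$.
3. Such directions expose the errors of a current hypothesis $\rho'$. Multiplicative weights removes these errors in $O(\varepsilon^{-2}\log d)$ rounds.

The bound on $W^\Gamma$ cannot be dropped. The swap operator has norm one and $\mathcal W(\rho)=\rho$, so it needs $e^{\Omega(d)}$ net points. Under both bounds, $\exp(\Omega(\log^2d))$ points can still be necessary (Appendix B).

The next theorem says that a regular source confines all its stationary representations to a few subspaces.

**Theorem 2.** *Let the source be $K$-regular, let $\delta\in(0,1)$, and let $P$ be a sufficiently large fixed polynomial in $K,m,R,1/\gamma,1/\delta$. Suppose that $\mathbb Ex^{\otimes4}$ and $\mathbb E[y\,xx^\top]$ are given to entrywise accuracy $(dP)^{-C}$.*

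*The source stage runs in time $\exp(P\log^4d)$. It stores at most that many subspaces of $\mathbb R^{d\times m}$, each of dimension at most $s+P$. With probability at least $0.99$, every $(\gamma,s)$-stationary representation is within Frobenius distance $\delta$ of one of them.*

Liu et al. assume infinite source data, which provides these moments. If the entries of $x^{\otimes4}$ and $y\,xx^\top$ have variance $\operatorname{poly}(d)$, then $\operatorname{poly}(d,P)$ source examples suffice by Chebyshev's inequality.

The idea is that the Hessian equals the gradient operator plus a matrix of bounded Frobenius norm. Few flat directions therefore force the gradient operator to have a small near-kernel.

**Theorem 3.** *Under the assumptions of Theorem 2, let the target satisfy $|y|\le1$ and $\|\mathbb Exx^\top\|\le K$. Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/(40KR^2)$. If*
$$n_t\ge C\varepsilon^{-2}\big((s+P)\log(3R/\delta)+P\log^4d\big),$$
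*then with probability at least $0.98$ the output $\widehat f$ of Algorithm 1 satisfies*
$$L_t(\widehat f\,)\le\inf\big\{L_t(f_{\theta,\phi}):\ \theta\in[-1,1]^m,\ \phi\text{ is }(\gamma,s)\text{-stationary}\big\}+\varepsilon .$$

For fixed $K,m,R,\gamma,\varepsilon$, this is $O(s+\log^4d)$ examples. Proposition 1 gives the lower bound $\Omega(s+\log d)$, and it gives $\Omega(d)$ if (1) is dropped. The target stage enumerates its nets, so it takes time $\exp(O(s+\log^4d))$. The proofs are in Appendix A.

## 6 Consequences for Unentangled States

Best Separable State asks for
$$h_{\rm Sep}(W)=\max_{|u|=|v|=1}\langle v\otimes u,W\,v\otimes u\rangle .$$
A two-outcome measurement $\{W,I-W\}$ is *PPT* if $0\preceq W\preceq I$ and $0\preceq W^\Gamma\preceq I$. Every two-outcome LOCC measurement is PPT, whatever its number of rounds.

**Theorem 4.** *Let $W$ be Hermitian with $\|W\|_\Gamma\le1$, and let $\varepsilon\in(0,1)$. A randomized algorithm running in time $\exp(C\varepsilon^{-6}\log^3(2d/\varepsilon))$ finds, with probability at least $0.99$, a product state of value at least $h_{\rm Sep}(W)-\varepsilon$.*

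The theorem needs neither perfect completeness nor a nondegenerate optimum. The proof is in Appendix A.4.

**Corollary 1.** *Two parties, with no shared randomness or entanglement, each send $q$ qubits to a referee. The referee uses a PPT measurement to decide, with error at most $1/3$, whether their $n$-bit inputs are equal. Then $q=\Omega(n^{1/4})$.*

*Proof.* Let $\rho_a$ be the second party's message on input $a$. For $a\ne b$, the first party's message on input $a$ witnesses $\|\mathcal W(\rho_a)-\mathcal W(\rho_b)\|\ge1/3$. Theorem 1 with $\varepsilon=1/7$ gives $2^n\le\exp(O(q^4))$. ∎

An unrestricted referee needs only $O(\log n)$ qubits (Buhrman et al., 2001).

## 7 Additional Related Work

**Transfer and landscapes.** Xu et al. (2021) study transfer for quadratic nets when the source identifies the network. Sarao Mannelli et al. (2020) analyze these nets with Gaussian inputs and a teacher. Without distributional restrictions, a single neuron can have exponentially many local minima (Auer et al., 1995). Case 3 of Proposition 1 is an example of that kind.

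**Best Separable State.** Brandão, Christandl and Yard (2011) gave a quasi-polynomial algorithm for one-way LOCC measurements. Brandão and Harrow (2015) recovered it with covering nets, and theirs is the closest precedent for Theorem 1. A recent preprint (arXiv:2612.27178) obtains quasi-polynomial time for general LOCC measurements, including multipartite ones. Malavolta (2026) treats operators of bounded Frobenius norm in polynomial time. That hypothesis is stronger than ours, since $\|W\|_\Gamma\le\|W\|_F$.

For unrestricted measurements, the best algorithms we know take time $\exp(\widetilde O(\sqrt d))$ at constant error (Barak et al., 2017; Jeronimo et al., 2026; see also Anderson et al., 2026). Theorem 4 does not cover that case. In particular, the reduction of Harrow and Montanaro (2013) makes $W$ separable but does not bound $\|W^\Gamma\|$. To our knowledge, Theorem 4 is the first quasi-polynomial algorithm for PPT measurements.

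Hasegawa et al. (2025) prove fingerprinting lower bounds for one-way and restricted two-way LOCC referees.

**Borrowed ideas.** The product in Lemma 1 resembles density-matrix exponentiation (Lloyd et al., 2014). Passing one index through many copies was suggested by the long chains of Kothari and Manohar (2024). Lemma 2 is an algorithmic Sudakov argument based on Tropp (2012). The final step follows the replacement of quantum messages by classical ones (Aaronson, 2005), in its multiplicative-weights form (Aaronson et al., 2018). The new ingredients are the second-moment bound of Lemma 1 and its use to guess best responses.

## 8 Conclusion

A bounded tensor with a bounded partial transpose has few distinct contractions. For quadratic nets of fixed width and norm, a regular source therefore leaves only $O(s+\log^4d)$ bits for the target to determine at fixed accuracy, even when shortcuts fit the source better.

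We have not determined the right power of $\log d$. Our algorithm is quasi-polynomial, and we prove nothing about gradient descent on MeRLin's objective. Extending the transfer guarantee to other activations is also open.

## A Missing Details in Sections 5 and 6

### A.1 Proof of Theorem 1

Fix an orthonormal basis $G_1,\dots,G_{d^2}$ of the Hermitian $d\times d$ matrices, with respect to the trace inner product.

**Lemma 1.** *Let $\|W\|_\Gamma\le1$, $t\ge4$ and $\alpha=t^{-1/2}$. There are Hermitian matrices $A_1,\dots,A_{d^2}$ on $(\mathbb C^d)^{\otimes t}$, computable from $W$ in time $d^{O(t)}$, with $\|\sum_iA_i^2\|\le d(3/2)^{2t}$ and the following property. For every density matrix $\rho$, with $S=I+\alpha\mathcal W(\rho)$,*
$$\operatorname{tr}(A_i\rho^{\otimes t})=\operatorname{tr}(G_iS^t),\qquad \sum_i\operatorname{tr}(A_i^2\rho^{\otimes t})\le e^4\|S^t\|_F^2 .$$

*Proof.* Number the factors of $(\mathbb C^d)^{\otimes(t+1)}$ by $0,\dots,t$, and let $W_{0j}$ be $W$ acting on factors $0$ and $j$. Define $T$ and the Hermitian matrices $A_i$ by
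$$T=(I+\alpha W_{01})\cdots(I+\alpha W_{0t}),\qquad \frac{T+T^\dagger}2=\sum_iG_i\otimes A_i .$$
Each factor $j\ge1$ occurs once in $T$. So contracting either $T$ or $T^\dagger$ with $\rho^{\otimes t}$ gives $S^t$, which proves the identity.

By orthonormality of the $G_i$,
$$\sum_iA_i^2=\operatorname{tr}_0\Big(\frac{T+T^\dagger}2\Big)^2\preceq\frac12\operatorname{tr}_0(T^\dagger T+TT^\dagger).$$
This gives the norm bound, because $\|T\|\le(3/2)^t$. Now contract $T^\dagger T$ or $TT^\dagger$ with $\rho^{\otimes t}$, starting from the middle of the product. In both cases the result is $\Phi^t(I)$, where
$$\Phi(Y)=\operatorname{tr}_2\big[(I+\alpha W)(Y\otimes I)(I+\alpha W)(I\otimes\rho)\big].$$
It remains to bound $\operatorname{tr}\Phi^t(I)$.

We may assume $\rho=uu^\dagger$. Indeed, purifying $\rho$ and tensoring $W$ with an identity on the added space changes none of $\Phi$, $S$ and $\|W\|_\Gamma$.

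Let $b$ range over an orthonormal basis of $u^\perp$, and put $X_b=(I\otimes b^\dagger)W(I\otimes u)$. Inserting the resolution of the identity given by $u$ and the vectors $b$ yields
$$\Phi(Y)=SYS+\alpha^2\mathcal X(Y),\qquad \mathcal X(Y)=\sum_bX_b^\dagger YX_b .$$
We also have $X_b=(I\otimes\bar u^\dagger)W^\Gamma(I\otimes\bar b)$. Hence
$$\sum_bX_b^\dagger X_b\preceq(I\otimes u^\dagger)W^2(I\otimes u)\preceq I,\qquad \sum_bX_bX_b^\dagger\preceq(I\otimes\bar u^\dagger)(W^\Gamma)^2(I\otimes\bar u)\preceq I. \tag{2}$$

These inequalities imply
$$\|\mathcal X(Y)\|_p\le\|Y\|_p\qquad(Y\succeq0,\ 1\le p\le\infty). \tag{3}$$
To see this, let $(e_j)$ and $(f_i)$ be orthonormal eigenbases of $Y$ and $\mathcal X(Y)$. The eigenvalue vector of $\mathcal X(Y)$ is obtained from that of $Y$ by the nonnegative matrix with entries $f_i^\dagger\mathcal X(e_je_j^\dagger)f_i$. By (2), its row and column sums are at most one. It therefore contracts every $\ell_p$ norm.

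Expand $\Phi^t$ into words in the maps $\mathcal S(Y)=SYS$ and $\alpha^2\mathcal X$. Consider a word with $r$ occurrences of $\mathcal X$ and $n=t-r\ge1$ occurrences of $\mathcal S$. Hölder's inequality gives
$$\|SYS\|_{n/(j+1)}\le\|S\|_{2n}^2\,\|Y\|_{n/j}\qquad(0\le j<n),$$
where $n/0=\infty$. Start from $\|I\|_\infty=1$. Use this inequality at each $\mathcal S$ and use (3) at each $\mathcal X$. The trace of the word applied to $I$ is then at most
$$\alpha^{2r}\operatorname{tr}S^{2(t-r)}\le(2\alpha)^{2r}\operatorname{tr}S^{2t},$$
where we used $S\succeq I/2$. The same bound holds for $n=0$, since $\operatorname{tr}\mathcal X^t(I)\le d$. Summing over words,
$$\operatorname{tr}\Phi^t(I)\le(1+4\alpha^2)^t\operatorname{tr}S^{2t}\le e^4\|S^t\|_F^2.\qquad∎$$

**Lemma 2.** *Let $A_1,\dots,A_p$ be Hermitian $M\times M$ matrices, with $M\ge2$. Put $Q=\sum_iA_i^2$ and $a(\tau)=(\operatorname{tr}A_i\tau)_{i\le p}$, and let $\delta\in(0,1)$. In time $\operatorname{poly}(M,p,\|Q\|,1/\delta)$ one can sample a vector $\widehat a\in\mathbb R^p$ with the following property. For every density matrix $\tau_0$ with $|a(\tau_0)|\le1$ and $\operatorname{tr}(Q\tau_0)\le e^4$,*
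$$\Pr\big(|\widehat a-a(\tau_0)|\le\delta\big)\ge\tfrac14\exp(-C\delta^{-4}\log M).$$

*Proof.* Set $\beta=\sqrt{\log M}$ and $\nu=\delta^2/(4(2+e^4)\beta)$. Draw $h\sim N(0,\nu^2I_p)$. Over density matrices $\tau$, minimize the convex function
$$|a(\tau)-h|^2+\nu\beta\operatorname{tr}(Q\tau)$$
to additive error $\delta^2/4$. Call the result $\widehat\tau$, and output $\widehat a=a(\widehat\tau)$. Since $|a(\tau)|^2\le\operatorname{tr}(Q\tau)\le\|Q\|$, the Frank–Wolfe method needs $O(1+\|Q\|/\delta^2)$ eigenvector computations (Jaggi, 2013).

We use the following consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3). For Hermitian $H$ fixed and $X$ random,
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}.$$
Let $g$ be a standard Gaussian vector. Apply this inequality to each $\beta g_iA_i$ in turn, using $\log\mathbb Ee^{\beta g_iA_i}=\beta^2A_i^2/2$. This gives $\mathbb E\operatorname{tr}\exp(\beta\sum_ig_iA_i-\beta^2Q/2)\le M$. By Jensen's inequality,
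$$\mathbb E\,\lambda_{\max}\Big(\sum_ig_iA_i-\frac\beta2Q\Big)\le\frac{\log M}\beta=\beta. \tag{4}$$

Write $a_0=a(\tau_0)$, and suppose first that the procedure is run with $h=a_0+\nu g$. Comparing $\widehat\tau$ with $\tau_0$ gives
$$|\widehat a-a_0|^2\le2\nu\Big(\langle g,\widehat a\rangle-\frac\beta2\operatorname{tr}(Q\widehat\tau)\Big)-2\nu\langle g,a_0\rangle+\nu\beta e^4+\frac{\delta^2}4 .$$
The bracket is at most the eigenvalue in (4). So the expectation of the right side is at most $(2+e^4)\nu\beta+\delta^2/4=\delta^2/2$. By Markov's inequality, $|\widehat a-a_0|\le\delta$ with probability at least $1/2$.

The likelihood ratio of $N(a_0,\nu^2I)$ to $N(0,\nu^2I)$ has second moment $e^{|a_0|^2/\nu^2}\le e^{1/\nu^2}$ under the latter law. By Cauchy–Schwarz, the same event has probability at least $\frac14e^{-1/\nu^2}$ under the actual law of $h$. ∎

**Lemma 3.** *Let $\|W\|_\Gamma\le1$, $\varepsilon\in(0,1)$ and $\ell=\log(2d/\varepsilon)$. In time $\exp(C\ell^3/\varepsilon^2)$ one can sample a density matrix $\widehat\sigma$ such that, for every density matrix $\rho$,*
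$$\Pr\Big(\operatorname{tr}(\widehat\sigma\,\mathcal W(\rho))\ge\lambda_{\max}(\mathcal W(\rho))-\varepsilon\Big)\ge\exp(-C\ell^3/\varepsilon^6).$$

*Proof.* Put $\eta=\varepsilon/4$ and $t=\lceil\eta^{-2}\log^2(2d/\eta)\rceil$. Fix $\rho$, let $H=\mathcal W(\rho)$, and take $\alpha$ and $S$ from Lemma 1.

Consider $\sigma=S^{2t}/\operatorname{tr}S^{2t}$. An eigenvector of $H$ with eigenvalue below $\lambda_{\max}(H)-\eta$ has weight in $\sigma$ at most
$$\Big(1-\frac{\alpha\eta}{1+\alpha}\Big)^{2t}\le e^{-\eta\sqrt t}\le\frac\eta{2d}.$$
Since $\|H\|\le1$, it follows that $\operatorname{tr}(\sigma H)\ge\lambda_{\max}(H)-\varepsilon/2$.

We have $\sqrt d\,2^{-t}\le\|S^t\|_F\le\sqrt d\,(3/2)^t$. Choose $Z$ uniformly among the $O(t)$ powers of two in $[\sqrt d\,2^{-t},\,2\sqrt d\,(3/2)^t]$. With probability $\Omega(1/t)$, it satisfies $Z/2<\|S^t\|_F\le Z$.

Apply Lemma 2 to the matrices $A_i/Z$, with $M=d^t$ and $\delta=\varepsilon/16$. Here $\|Q\|\le9^t$. Put $\widehat Y=\sum_i\widehat a_iG_i$ and output $\widehat\sigma=\widehat Y^2/\operatorname{tr}\widehat Y^2$. If $\widehat Y=0$, output any density matrix.

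When $Z$ is correct, Lemma 1 shows that $\tau_0=\rho^{\otimes t}$ satisfies the hypotheses of Lemma 2. So with probability at least $\exp(-Ct\,\varepsilon^{-4}\log d)$ we have $\|\widehat Y-S^t/Z\|_F\le\delta$.

On this event, normalize both matrices to unit Frobenius norm. Their distance is then at most $4\delta$. For unit-norm $U$ and $V$ we have $\|U^2-V^2\|_1\le2\|U-V\|_F$. Hence $\|\widehat\sigma-\sigma\|_1\le8\delta=\varepsilon/2$, which proves the claim. ∎

*Proof of Theorem 1.* Let $\ell=\log(2d/\varepsilon)$, $\mu=\varepsilon/4$ and $J=\lfloor16\varepsilon^{-2}\log d\rfloor+1$. Start from $H_0=0$. For $k=0,\dots,J-1$, do the following.

1. Output $\rho_k=e^{H_k}/\operatorname{tr}e^{H_k}$.
2. Draw a random sign $\chi_k$, and put $W_k=\chi_k(W-\mathcal W(\rho_k)\otimes I)/2$. Note that $\|W_k\|_\Gamma\le1$.
3. Sample $\sigma_k$ by Lemma 3, applied to $W_k$ with accuracy $\varepsilon/4$.
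4. Put $O_k=\chi_k\mathcal W^*(\sigma_k)$ and $H_{k+1}=H_k+\mu O_k$.

Fix a density matrix $\rho$. Call round $k$ *good* if
$$\|\mathcal W(\rho-\rho_k)\|\le\varepsilon\qquad\text{or}\qquad\operatorname{tr}\big(O_k(\rho-\rho_k)\big)\ge\varepsilon/2 .$$
If the first condition fails, then for one of the two signs the contraction of $W_k$ with $\rho$ has top eigenvalue above $\varepsilon/2$. If that sign is drawn and Lemma 3 succeeds, the second condition holds. So each round is good with conditional probability at least $\exp(-C\ell^3/\varepsilon^6)$. All $J$ rounds are good with probability at least $\exp(-C\ell^4/\varepsilon^8)$.

Since $\|O_k\|\le1$, the Golden–Thompson inequality and $e^x\le1+x+x^2$ on $[-1,1]$ give
$$\log\operatorname{tr}e^{H_{k+1}}\le\log\operatorname{tr}e^{H_k}+\mu\operatorname{tr}(\rho_kO_k)+\mu^2 .$$
Also $\log\operatorname{tr}e^{H_J}\ge\operatorname{tr}(\rho H_J)$. Therefore
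$$\mu\sum_{k<J}\operatorname{tr}\big(O_k(\rho-\rho_k)\big)\le\log d+J\mu^2 .$$
If the second condition held in every round, this would give $J\varepsilon^2/16\le\log d$, contrary to the choice of $J$. So when all rounds are good, some $\rho_k$ satisfies $\|\mathcal W(\rho-\rho_k)\|\le\varepsilon$.

The density matrices have an $\varepsilon$-net in trace norm with at most $(3/\varepsilon)^{d^2}$ elements. Repeat the procedure independently
$$\exp(C\ell^4/\varepsilon^8)\,\big(d^2\log(3/\varepsilon)+\log(1/\xi)\big)$$
times. By a union bound, it succeeds for every element of this net with probability at least $1-\xi$. Since $\|\mathcal W(Y)\|\le\|Y\|_1$ for Hermitian $Y$, the outputs achieve accuracy $2\varepsilon$ for every $\rho$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

### A.2 Proof of Theorem 2

Identify $\phi$ with $w=\sum_i\phi_i\otimes e_i\in\mathbb R^{dm}$, and put $\Lambda=6mK^2$. Call a matrix on $\mathbb R^{dm}\otimes\mathbb R^{dm}$ *admissible* if it is real symmetric, commutes with the swap of the two factors, and satisfies $\|\cdot\|_\Gamma\le\Lambda$.

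**Lemma 4.** *For a $K$-regular source and every $\theta\in[-1,1]^m$, there is an admissible $W_\theta$ such that $\mathbb Ef_{\theta,\phi}(x)^2=\langle w\otimes w,W_\theta\,w\otimes w\rangle$ for all $w$.*

*Proof.* Write $\Sigma=\Sigma_z$, and define
$$\kappa_{ab,ce}=\mathbb E[x_ax_bx_cx_e]-\mathbb E[\Sigma_{ab}\Sigma_{ce}+\Sigma_{ac}\Sigma_{be}+\Sigma_{ae}\Sigma_{bc}].$$
This tensor is symmetric in all four indices, so $\kappa^\Gamma=\kappa$.

Let $E=\mathbb E[\Sigma\otimes\Sigma]$, and let $F_n$ be the swap on $\mathbb R^n\otimes\mathbb R^n$. Then $E^\Gamma=E$ and $\|E\|\le K^2$. As a matrix,
$$\kappa=\mathbb E\operatorname{Cov}(x\otimes x\mid z)-E-EF_d .$$
By (1), $\|\kappa\|\le3K^2$.

Put $\Theta=\operatorname{diag}(\theta)$. Grouping the two $\mathbb R^d$ factors and the two $\mathbb R^m$ factors, define
$$W_\theta=(\kappa+E)\otimes(\Theta\otimes\Theta)+2E\otimes\big((\Theta\otimes\Theta)F_m\big).$$
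Its quadratic form at $w\otimes w$ is
$$\sum_{i,j}\theta_i\theta_j\Big(\kappa(\phi_i,\phi_j,\phi_i,\phi_j)+\mathbb E\big[(\phi_i^\top\Sigma\phi_i)(\phi_j^\top\Sigma\phi_j)+2(\phi_i^\top\Sigma\phi_j)^2\big]\Big)=\mathbb Ef_{\theta,\phi}(x)^2 .$$
The matrix $W_\theta$ is symmetric and commutes with the swap. The matrix $(\Theta\otimes\Theta)F_m$ has norm at most one. Its partial transpose has rank at most one and norm $\sum_i\theta_i^2\le m$. Hence $\|W_\theta\|_\Gamma\le(4+2m)K^2\le\Lambda$. ∎

**Lemma 5.** *Let $W$ be admissible, let $D$ be symmetric, and put $\Psi(w)=\langle w\otimes w,W\,w\otimes w\rangle+w^\top Dw$. With $A(w)=4\mathcal W(ww^\top)+2D$,*
$$\nabla\Psi(w)=A(w)w,\qquad \|\nabla^2\Psi(w)-A(w)\|_F\le8\Lambda|w|^2 .$$

*Proof.* Expand $\Psi(w+v)$ using the two symmetries of $W$. The term linear in $v$ is $4\langle v\otimes w,W\,w\otimes w\rangle+2v^\top Dw=v^\top A(w)w$. The quadratic term is
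$$2\langle v\otimes w,W\,v\otimes w\rangle+v^\top Dv+2\langle v\otimes w,W\,w\otimes v\rangle+2\langle v\otimes v,W\,w\otimes w\rangle .$$
The first two terms sum to $\frac12v^\top A(w)v$. The last two sum to $2\langle v\otimes v,(W+W^\Gamma)\,w\otimes w\rangle$. The vector $(W+W^\Gamma)(w\otimes w)$ has norm at most $2\Lambda|w|^2$, which gives the Frobenius bound. ∎

*Proof of Theorem 2.* **Fitting the loss.** Let $\operatorname{Sym}$ denote symmetrization over all four indices. By Lemma 4,
$$L_s^\lambda(\theta,\phi)=\mathbb Ey^2+\langle\operatorname{Sym}W_\theta,w^{\otimes4}\rangle+w^\top Dw,\qquad D=\lambda I-2\,\mathbb E[y\,xx^\top]\otimes\Theta .$$
Both $\operatorname{Sym}W_\theta$ and $D$ are explicit in $\theta$, $\lambda$ and the given moments. The entries of those moments are at most $2K^2$ in absolute value. So both tensors depend on these quantities with Lipschitz constant $\operatorname{poly}(d,m,K)$.

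Put $\zeta=\gamma\delta/(320R^3)$, and use a grid of mesh $(dP)^{-C}$ for $(\theta,\lambda)$. Fix a $(\gamma,s)$-stationary $w$ together with its head and weight decay. At the nearest grid point, the estimates $\widehat T$ of $\operatorname{Sym}W_\theta$ and $\widehat D$ of $D$ have Frobenius error at most $\zeta$.

Minimize $\|\operatorname{Sym}\widehat W-\widehat T\|_F$ over admissible $\widehat W$, to additive error $\zeta$. This is a semidefinite program of polynomial size. Since $W_\theta$ is feasible, $\|\operatorname{Sym}\widehat W-\operatorname{Sym}W_\theta\|_F\le3\zeta$.

Let $\Psi$ and $A$ be as in Lemma 5 for $(\widehat W,\widehat D)$. On the radius-$R$ ball, the gradients of $\Psi$ and $L_s^\lambda$ differ by at most $40\zeta R^3=\gamma\delta/8$. Their Hessians differ by at most the same amount in operator norm.

**Covering the gradient operators.** Apply Theorem 1 in dimension $dm$ to $\widehat W/\Lambda$, with accuracy $\varepsilon_0=\gamma\delta/(64\Lambda R^3)$. Take $\xi$ equal to $0.01$ divided by the number of grid points. Form all the matrices
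$$\widehat A=4r\operatorname{Re}\widehat{\mathcal W}(\rho')+2\widehat D,$$
where $\rho'$ is an output of Theorem 1 and $r$ lies in a grid of mesh $\varepsilon_0R^2$ in $[0,R^2]$. Since $A(w)$ is real, one of them satisfies
$$\|\widehat A-A(w)\|\le8\Lambda R^2\varepsilon_0=\frac{\gamma\delta}{8R}.$$
The total number of matrices and the running time are at most $\exp(P\log^4d)$.

**Distance to the stored subspace.** Let $U$ be the spectral subspace of this $\widehat A$ for $[-\gamma/4,\gamma/4]$. Since $w$ is stationary, $|A(w)w|\le\gamma\delta/8$. Thus $|\widehat Aw|\le\gamma\delta/4$, and
$$\operatorname{dist}(w,U)\le\frac4\gamma|\widehat Aw|\le\delta .$$

**Dimension of the subspace.** By Lemma 5, the matrix $B=\nabla^2\Psi(w)-A(w)$ has at most $k=1024\Lambda^2R^4/\gamma^2$ eigenvalues of modulus above $\gamma/4$.

Suppose $\dim U>s+k$. Then some unit vector $v\in U$ is orthogonal to the corresponding eigenvectors of $B$ and to the flat directions of the source loss. Orthogonality to the flat directions gives $|\nabla_\phi^2L_s^\lambda\,v|\ge\gamma$. On the other hand,
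$$|\nabla_\phi^2L_s^\lambda\,v|\le|\widehat Av|+|Bv|+\frac\gamma8+\frac\gamma8\le\frac{3\gamma}4 .$$
This is a contradiction. Hence $\dim U\le s+k\le s+P$, and $U$ is stored. ∎

### A.3 Proof of Theorem 3

Condition on the success of Theorem 2. Let $\phi^*$ be $(\gamma,s)$-stationary, and let $\theta^*\in[-1,1]^m$. Project $\phi^*$ onto a nearby stored subspace and round to its net. This gives a candidate $\phi$ with $\|\phi\|_F\le R$ and $\|\phi-\phi^*\|_F\le2\delta$. Round $\theta^*$ to a grid head $\theta$.

By Cauchy–Schwarz and the second-moment bound on the target,
$$\mathbb E|f_{\theta,\phi}-f_{\theta^*,\phi^*}|\le K\|\phi-\phi^*\|_F\|\phi+\phi^*\|_F+KR^2\delta\le5KR^2\delta=\varepsilon/8 .$$
The clipped loss is $4$-Lipschitz in the prediction, and clipping cannot increase the loss. So
$$L_t(\bar f_{\theta,\phi})\le L_t(f_{\theta^*,\phi^*})+\varepsilon/2 .$$

There are at most $\exp(P\log^4d)\,(3R/\delta)^{s+P}(3/\delta)^m$ candidate pairs, and they do not depend on the target sample. Their losses lie in $[0,4]$. By Hoeffding's inequality, with probability at least $0.99$ every empirical loss on both halves is within $\varepsilon/8$ of its mean.

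On this event, fitting the head loses at most $\varepsilon/4$, and validation loses at most another $\varepsilon/4$. Taking the infimum over $(\theta^*,\phi^*)$ completes the proof. ∎

### A.4 Proof of Theorem 4

Let $v^*\otimes u^*$ be optimal, and put $\rho=u^*u^{*\dagger}$. Then $\lambda_{\max}(\mathcal W(\rho))=h_{\rm Sep}(W)$.

Run the sampler of Lemma 3 independently $\exp(C\ell^3/\varepsilon^6)$ times, with $C$ large enough. With probability at least $0.99$, some output satisfies $\operatorname{tr}(\widehat\sigma\,\mathcal W(\rho))\ge h_{\rm Sep}(W)-\varepsilon$.

For each output $\widehat\sigma$, let $u$ be a top eigenvector of $\mathcal W^*(\widehat\sigma)$, and let $v$ be a top eigenvector of $\mathcal W(uu^\dagger)$. Then
$$\langle v\otimes u,W\,v\otimes u\rangle\ge\operatorname{tr}(\widehat\sigma\,\mathcal W(uu^\dagger))\ge\operatorname{tr}(\widehat\sigma\,\mathcal W(\rho)).$$
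Return the best pair found. ∎

## B Lower Bounds

*Proof of Proposition 1.* In each case the target draws $j$ uniformly from $[q]$. Its input distribution is fixed, and its label is the $j$th bit of an unknown string $b\in\{0,1\}^q$. Choose $b$ uniformly. With $n_t\le q/2$ examples, the test index is unseen with probability at least $1/2$. The expected squared loss is then at least $1/4$.

It remains to realize these targets. We take $\theta=1$ and $\lambda=0$. At a representation with zero source loss, the gradient vanishes and the Hessian is $8\,\mathbb E[y\,xx^\top]$.

1. With probability $2/3$, let $y=1$ and let $x$ be uniform on $\{\pm1\}^d$. Otherwise let $y=0$ and $x=0$. Every $e_i$ has zero loss and Hessian $\frac{16}3I$. Index $2^q$ coordinates by the strings $b'\in\{0,1\}^q$. Let the target input have entries $\pm b'_j$ there, with independent signs, and zeros elsewhere. The feature $e_b$ produces the label $b_j$.

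2. Use the same source on the first $d-s$ coordinates, with zeros on the last $s$. Let $e'_1,\dots,e'_{2q}$ be basis vectors among the last $s$. Every $\phi=e_1+(2q)^{-1/2}\sum_i\pm e'_i$ has zero loss and exactly $s$ flat directions. The target input $\sqrt{q/2}\,(e'_{2j-1}+e'_{2j})$ has label $1$ if the two signs agree, and $0$ otherwise.

3. Let $x=\sqrt d\,e_i$ with $i$ uniform, and let $y=1$. Every $\phi\in\{\pm d^{-1/2}\}^d$ has zero loss and Hessian $8I$. The target input $\frac{\sqrt d}2(e_{2j-1}+e_{2j})$ again reveals whether two signs agree.

Each target has $\|\mathbb Exx^\top\|\le1$. ∎

**Polynomial-size nets do not exist in general.** Let $W$ be diagonal, with independent random signs $W_{ab,ab}$. Then $\|W\|_\Gamma=1$. Put $k=\lfloor\frac14\log_2d\rfloor$. A greedy packing gives $d^{\Omega(k)}$ subsets of $[d]$ of size $k$ with pairwise intersections of size at most $k/2$.

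For two such sets $I$ and $J$, a given row $a$ has signs $+1$ on $I\setminus J$ and $-1$ on $J\setminus I$ with probability at least $2^{-2k}\ge d^{-1/2}$. For large $d$ we have $d^{2k}e^{-\sqrt d}<1$, so some choice of $W$ has such a row for every pair.

For this $W$, the uniform diagonal density matrices on these sets have contractions at pairwise distance at least one. Every net of accuracy below $1/2$ therefore has $\exp(\Omega(\log^2d))$ elements.
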